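# A Short Proof of the Complexity Bound for the Lagrangian Transformation and Interior Ellipsoid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a smooth convex problem with $q$ inequality constraints, a nonempty bounded solution set and a Slater point. R. Polyak's complexity theorem concerns the Lagrangian Transformation (LT) method for this problem, or equivalently the dual interior ellipsoid method. It states that, for a well defined kernel and nondecreasing scaling parameters of which the first is large enough, the dual error is at most $\epsilon$ once the parameters sum to $O(q\epsilon^{-1}\ln(\Delta_0/\epsilon))$. Here $\Delta_0$ is the initial dual error.

We prove this theorem from one scalar inequality, one compactness argument and a one-step recursion. Under the same assumptions the proof gives the better bound $O(q\epsilon^{-1})$, and it does not need the kernel to be well defined. A linear programming example shows that this order is sharp. As in the original theorem, the subproblems are solved exactly and the threshold for the first parameter depends on the problem.

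**Keywords:** Lagrangian Transformation; Interior Ellipsoid Method; Proximal Point Method; Duality; Complexity.

**Mathematics Subject Classifications:** 90C25; 90C51

## 1 Introduction

Dikin's affine scaling method [3] measures a change in each positive variable relative to the current value of that variable. Matioli and Gonzaga [6] found the same geometry in the dual of a multipliers method built on the truncated modified barrier function (MBF). Polyak [8] extended the connection to a class $\Psi$ of transformations; see also the survey [9].

The main quantitative result of [8] is its Theorem 4. Let $k_s$ be the scaling parameters, $\sigma_N=k_0+\dots+k_N$, and let $\Delta_N$ be the dual error at step $N$. If the kernel is well defined, $\{k_s\}$ is nondecreasing and $k_0$ is large enough, then $\Delta_N\le\epsilon$ as soon as

$$\sigma_N\ge O\Big(\frac q\epsilon\ln\frac{\Delta_0}{\epsilon}\Big).\tag{1}$$

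The classical estimates for proximal methods [2], [5] do not give (1), because the dual distance is in general not a Bregman distance. The argument in [8], the only one we know for these kernels, works in a metric that changes at each step. It uses a three point identity, asymptotic bounds on the metric, a separate convergence theorem and a contraction lemma. It then combines two summed inequalities with a product estimate.

For logarithmic barriers the distance is a Bregman distance. In that case De Marchi, Malitsky and Taylor [10] recently proved a rate of order $\ln\sigma_N/\sigma_N$ with no threshold on $k_0$, and showed that it cannot be improved in general. Their setting includes the MBF kernel but not the well defined kernels to which (1) refers.

Our proof of (1) has three steps.

First, a scalar inequality compares the new dual iterate with an arbitrary $\lambda\ge0$. The loss is a constant times $k_s^{-1}$ times the squared Dikin distance from the old iterate to $\lambda$.

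Second, by compactness, every nearly optimal dual vector has a dual solution within Dikin distance $\sqrt q$.

Third, taking $\lambda$ on the segment to that solution shows that $1/\Delta_s$ grows by at least $k_s/(4Kq)$ at step $s$, where $K$ depends only on the transformation. Summation gives (1), even without the logarithm.

The third step is a known device. It is the recursion of Frank and Wolfe [4], used for proximal steps by Nesterov [7]. A comparison along a segment, with the bound $\sqrt q$, appears in [8, Lemma 3], and the Lyapunov argument of [10] also combines the current iterate with a solution. Scaled distances to a solution are familiar from the analysis of affine scaling [11]. What we add is Lemma 1, which makes control of the changing metric unnecessary, and the choice of solution in Lemma 3, which needs no uniqueness.

Sections 2 and 3 fix the problem and the transformations. Section 4 treats a single step and its dual forms. Section 5 proves the complexity bound, Section 6 shows that it is sharp, and Section 7 discusses its limits. No result of [8] is used.

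## 2 Problem Formulation and Basic Assumptions

Let $f,c_1,\dots,c_q:\mathbb R^n\to\mathbb R$ be continuously differentiable, with $f$ convex and each $c_i$ concave. We study

$$(P)\qquad \min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,q\}$$

under two standing assumptions.

**A1.** The solution set $X^*$ is nonempty and bounded.

**A2.** There is $\bar x$ with $c_i(\bar x)>0$ for all $i$.

Put $L(x,\lambda)=f(x)-\sum_i\lambda_ic_i(x)$ and $d(\lambda)=\inf_xL(x,\lambda)$. The dual problem is

$$(D)\qquad d^*=\max\{d(\lambda)\mid\lambda\in\mathbb R^q_+\}.$$

By the Karush–Kuhn–Tucker (KKT) theorem, $d^*$ is finite and the dual solution set $L^*$ is nonempty. As an infimum of affine functions, $d$ is concave and upper semicontinuous. Since $d(\lambda)\le f(\bar x)-\sum_i\lambda_ic_i(\bar x)$, all level sets $\{\lambda\in\mathbb R^q_+: d(\lambda)\ge\gamma\}$ are compact.

Inequalities between vectors are componentwise, $e=(1,\dots,1)$, and $\|v\|_H^2=v^THv$.

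## 3 Lagrangian Transformation

As in [8], $\Psi$ consists of the twice continuously differentiable functions $\psi:\mathbb R\to\mathbb R$ such that, for some positive constants $a,m,M$,

1. $\psi(0)=0$;
2. $\psi'>0$, $\psi'(0)=1$, and $\psi'(t)\le a/t$ for $t>0$;
3. $-m^{-1}\le\psi''(t)<0$ for all $t$;
4. $\psi''(t)\le-M^{-1}$ for $t<0$.

Thus $\psi'$ is a decreasing bijection of $\mathbb R$ onto $(0,\infty)$. The *kernel* of $\psi$ and the associated distance are

$$\varphi(w)=\sup_t\{\psi(t)-wt\},\qquad B_\varphi(u,v)=\sum_{i=1}^q\varphi(u_i/v_i),\tag{2}$$

for $w\ge0$, $u\in\mathbb R^q_+$ and $v\in\mathbb R^q_{++}$. The supremum is attained at $t$ exactly when $w=\psi'(t)$, so $\varphi$ is finite on $(0,\infty)$. The kernel is called *well defined* if $\varphi(0)<\infty$. We do not assume this.

The transformation enters the complexity bound through the constant

$$K=\sup_{t\ne0}\frac{|t|\min\{1,\psi'(t)\}}{|1-\psi'(t)|}.\tag{3}$$

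This constant is finite. For $t<0$ the quotient is at most $M$ by property 4. For $t\ge1$ it is at most $a/(1-\psi'(1))$ by property 2. On $(0,1]$ it is continuous, with limit $1/|\psi''(0)|$ at $0$.

For example, the truncated exponential and truncated MBF transformations are $1-e^{-t}$ and $\ln(1+t)$, continued to the left of some $\tau\in(-1,0)$ by their quadratic Taylor polynomials at $\tau$. Both have $K=1$. Indeed, for $t>0$ the quotients are $t/(e^t-1)$ and $1$, and for $t<0$ both satisfy $\psi''\le-1$.

**Lemma 1.** *For all $t\in\mathbb R$ and $w\ge0$,*

$$t\,(\psi'(t)-w)\le K(w-1)^2.\tag{4}$$

*Proof.* Put $u=\psi'(t)$. Since $t$ and $1-u$ have the same sign, the left side is positive only if $w<u<1$ or $1<u<w$. In either case

$$|u-w|\le\min\{1,u\}\,|1-w|,\qquad |1-u|\le|1-w|.$$

By (3), $|t|\,|u-w|\le K|1-u|\,|1-w|\le K(1-w)^2$. $\square$

For $\lambda\in\mathbb R^q_{++}$ and $k>0$, the Lagrangian Transformation is the following convex function of $x$:

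$$\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_{i=1}^q\psi(k\lambda_ic_i(x)).$$

## 4 LT Multipliers Method

Fix $\psi\in\Psi$ and positive numbers $k_0,k_1,\dots$, and set $\lambda^{-1}=e$. For $s\ge0$ the LT method computes

$$x^s\in\operatorname{Argmin}_x\,\mathcal L(x,\lambda^{s-1},k_s),\tag{5}$$

$$\lambda_i^s=\lambda_i^{s-1}\psi'(t_i^s),\qquad\text{where } t_i^s=k_s\lambda_i^{s-1}c_i(x^s).\tag{6}$$

The indexing is that of [8, Section 5]: the parameter $k_s$ produces $\lambda^s$, and step $0$ is the initialization [8, (31)]. All $\lambda^s$ are positive.

The minimizer in (5) exists by a standard recession argument (compare [1]). Fix $x^*\in X^*$. If the level set of $\mathcal L(\cdot,\lambda,k)$ through $x^*$ were unbounded, it would contain a ray starting at $x^*$. By (2),

$$L(x,\mu)\le\mathcal L(x,\lambda,k)+k^{-1}B_\varphi(\mu,\lambda)\quad\text{for all }\mu\in\mathbb R^q_{++}.$$

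So each convex function $L(\cdot,\mu)$ would be bounded above on the ray, hence at most $L(x^*,\mu)\le f(x^*)$ there. Taking the supremum over $\mu$ puts the ray in $X^*$, contrary to A1.

**Lemma 2.** *For all $s\ge0$ and $\lambda\in\mathbb R^q_+$,*

$$d(\lambda)-d(\lambda^s)\le\frac K{k_s}\sum_{i=1}^q\Big(\frac{\lambda_i}{\lambda_i^{s-1}}-1\Big)^2.\tag{7}$$

*Proof.* By (5) and (6), $\nabla_xL(x^s,\lambda^s)=\nabla_x\mathcal L(x^s,\lambda^{s-1},k_s)=0$, so $d(\lambda^s)=L(x^s,\lambda^s)$. Also $d(\lambda)\le L(x^s,\lambda)$. Hence

$$k_s\big(d(\lambda)-d(\lambda^s)\big)\le k_s\sum_i(\lambda_i^s-\lambda_i)c_i(x^s)=\sum_it_i^s\Big(\psi'(t_i^s)-\frac{\lambda_i}{\lambda_i^{s-1}}\Big).\tag{8}$$

Apply Lemma 1 to each term. $\square$

The sum in (7) is the squared *Dikin distance* from $\lambda^{s-1}$ to $\lambda$.

Inequality (8) also gives the dual forms of the method found in [6], [8]. We record them to identify (5)–(6) with the method for which (1) is stated. The proof of the complexity bound does not use them. Let $H_s=\operatorname{diag}(h_i^s)$, where

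$$h_i^s=\frac1{(\lambda_i^{s-1})^2}\cdot\frac{t_i^s}{1-\psi'(t_i^s)}$$

and the last quotient is read as $1/|\psi''(0)|$ if $t_i^s=0$. Property 3 gives $h_i^s\ge m(\lambda_i^{s-1})^{-2}$. Put

$$r_s=\|\lambda^s-\lambda^{s-1}\|_{H_s},\qquad E_s=\{\lambda\in\mathbb R^q:\|\lambda-\lambda^{s-1}\|_{H_s}\le r_s\}.$$

**Theorem 1.** *Let A1 and A2 hold and $\psi\in\Psi$.*

*1) The vector $\lambda^s$ is the unique maximizer of $d(\lambda)-k_s^{-1}B_\varphi(\lambda,\lambda^{s-1})$ on $\mathbb R^q_+$.*

*2) It is also the unique maximizer of $d(\lambda)-(2k_s)^{-1}\|\lambda-\lambda^{s-1}\|_{H_s}^2$ on $\mathbb R^q_+$, and of $d$ on $E_s\cap\mathbb R^q_+$.*

*3) For $s\ge1$ we have $r_s^2\le k_s(d(\lambda^s)-d(\lambda^{s-1}))$, so $r_s\to0$ if $\{k_s\}$ is bounded. Whenever $r_s\to0$, the ellipsoid $E_s$ lies in $\mathbb R^q_{++}$ for large $s$, and*

$$\lambda_i^s/\lambda_i^{s-1}\to1,\qquad(\lambda_i^{s-1})^2h_i^s\to1/|\psi''(0)|.$$

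*Proof.* 1) By (2), $t(\psi'(t)-w)\le\varphi(w)-\varphi(\psi'(t))$, with equality only for $w=\psi'(t)$. Insert this in (8).

2) We have $k_sc_i(x^s)=-h_i^s(\lambda_i^s-\lambda_i^{s-1})$. Therefore (8) becomes

$$2k_s\big(d(\lambda)-d(\lambda^s)\big)\le\|\lambda-\lambda^{s-1}\|^2_{H_s}-r_s^2-\|\lambda-\lambda^s\|^2_{H_s},\tag{9}$$

which gives both claims.

3) Take $\lambda=\lambda^{s-1}$ in (9). The values $d(\lambda^s)$ are then nondecreasing and bounded by $d^*$, so their increments tend to zero. Every $\lambda\in E_s$ satisfies $|\lambda_i/\lambda_i^{s-1}-1|\le r_s/\sqrt m$. If $r_s\to0$, this makes $E_s$ interior for large $s$ and gives $\psi'(t_i^s)\to1$, that is, $t_i^s\to0$. $\square$

**Remark 1.** As in [8], the matrix $H_s$ depends on $\lambda^s$, so item 2) describes the LT step rather than defining a separate algorithm. We use difference quotients in place of the mean value weights of [8], which makes the description exact. By item 3), the ellipsoids have Dikin's shape in the limit when $r_s\to0$.

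## 5 Convergence Analysis

Let $\Delta_s=d^*-d(\lambda^s)$ and $\sigma_N=\sum_{s=0}^Nk_s$. To apply (7), we need a dual solution at a bounded Dikin distance from the current iterate.

**Lemma 3.** *There is $\delta>0$ such that, for each $\lambda\in\mathbb R^q_+$ with $d(\lambda)\ge d^*-\delta$, some $p\in L^*$ satisfies $p\le2\lambda$.*

*Proof.* Otherwise there are $\mu^j\in\mathbb R^q_+$ with $d(\mu^j)\to d^*$, none of which admits such a $p$. By compactness of the level sets we may assume $\mu^j\to p$, and upper semicontinuity gives $p\in L^*$. For large $j$ we have $p_i\le2\mu_i^j$ for every $i$: this is trivial if $p_i=0$, and follows from convergence if $p_i>0$. This is a contradiction. $\square$

**Remark 2.** The proof of [8, Lemma 3] uses the same inequality for the solution *nearest* to the iterate. Closeness to $L^*$ alone does not ensure this. For the segment $\{p\ge0:p_1+p_2=1\}$ and $\lambda=(0,1-\eta)$ with small $\eta>0$, the nearest point has $p_1=\eta/2>2\lambda_1$. The point $p=(0,1)$ works instead.

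Fix any $\lambda^*\in L^*$ and set $\bar k=K\|\lambda^*-e\|^2/\delta$. This number depends only on $(P)$ and $\psi$.

**Theorem 2.** *Let A1 and A2 hold, let $\psi\in\Psi$, and let $\{k_s\}$ be a positive sequence with $k_0\ge\bar k$.*

*1) The errors $\Delta_s$ are nonincreasing, and for all $N\ge0$*

$$\Delta_N\le\frac{4Kq\,\Delta_0}{4Kq+(\sigma_N-k_0)\Delta_0}.\tag{10}$$

*2) If $\{k_s\}$ is nondecreasing and $0<\epsilon<\Delta_0$, then $\Delta_N\le\epsilon$ for every $N\ge1$ with*

$$\sigma_N\ge\frac{8Kq}{\epsilon}\min\Big\{1,\ \ln\frac{\Delta_0}{\epsilon}\Big\}.\tag{11}$$

*Proof.* 1) Inequality (7) with $s=0$ and $\lambda=\lambda^*$ gives $\Delta_0\le K\|\lambda^*-e\|^2/k_0\le\delta$. With $s\ge1$ and $\lambda=\lambda^{s-1}$ it gives $\Delta_s\le\Delta_{s-1}$. So Lemma 3 applies to every iterate. We may assume $\Delta_N>0$.

For $1\le s\le N$, choose $p\in L^*$ with $0\le p\le2\lambda^{s-1}$. For $\alpha\in[0,1]$ let $\lambda=(1-\alpha)\lambda^{s-1}+\alpha p$. Then $|\lambda_i/\lambda_i^{s-1}-1|\le\alpha$ for all $i$, and concavity gives $d^*-d(\lambda)\le(1-\alpha)\Delta_{s-1}$. By (7),

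$$\Delta_s\le(1-\alpha)\Delta_{s-1}+\frac{Kq}{k_s}\,\alpha^2.$$

Put $\beta=k_s\Delta_{s-1}/(4Kq)$ and take $\alpha=2\beta/(1+2\beta)$. Then

$$\frac{\Delta_s}{\Delta_{s-1}}\le\frac{1+3\beta}{(1+2\beta)^2}\le\frac1{1+\beta},\qquad\text{that is,}\qquad\frac1{\Delta_s}\ge\frac1{\Delta_{s-1}}+\frac{k_s}{4Kq}.$$

Summing over $s=1,\dots,N$ gives (10).

2) By (10), it suffices that $\sigma_N-k_0\ge4Kq\,\epsilon^{-1}(1-\epsilon/\Delta_0)$. This follows from (11), because $k_0\le k_1$ gives $\sigma_N-k_0\ge\sigma_N/2$, while $1-\epsilon/\Delta_0\le\min\{1,\ln(\Delta_0/\epsilon)\}$. $\square$

Item 2) contains the bound (1) of [8, Theorem 4], with an explicit constant and for every $\psi\in\Psi$.

**Corollary 1.** *If $k_s=k_0+s$ and $k_0\ge\bar k$, then $\Delta_N\le\epsilon$ for all $N\ge(8Kq/\epsilon)^{1/2}$. Moreover $r_s\to0$.*

*Proof.* Here $\sigma_N-k_0\ge N^2/2$, so $\Delta_N\le8Kq/N^2$ by (10). Theorem 1 gives $r_s^2\le k_s\Delta_{s-1}=O(1/s)$. $\square$

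The convergence statement of [8, Theorem 3, item 4] is now a consequence of the rate. Write

$$L_s=\{\lambda\in\mathbb R^q_+:d(\lambda)\ge d(\lambda^s)\},\qquad\partial L_s=\{\lambda\in L_s:d(\lambda)=d(\lambda^s)\}.$$

**Corollary 2.** *If $k_0\ge\bar k$ and $\sigma_N\to\infty$, then $d(\lambda^s)\to d^*$, and both $L_s$ and $\partial L_s$ converge to $L^*$ in the Hausdorff distance.*

*Proof.* By (10), $d(\lambda^s)\to d^*$. So the compact sets $L_s$ decrease to $L^*$, and therefore converge to it. It remains to show that $\partial L_s$ comes uniformly close to all points of $L^*$. This is trivial if $\lambda^0\in L^*$, so suppose $\lambda^0\notin L^*$.

The KKT conditions at a fixed $x^*\in X^*$ describe $L^*$ as the intersection of $\mathbb R^q_+$ with an affine subspace. That subspace does not contain $\lambda^0$. For $\theta\in(0,1)$, the compact set $(1-\theta)L^*+\theta\lambda^0$ therefore misses $L^*$, and hence misses $L_s$ for large $s$.

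For each $p\in L^*$, the function $d$ is finite, concave and upper semicontinuous on the segment from $p$ to $(1-\theta)p+\theta\lambda^0$, so it is continuous there. For large $s$ this segment thus meets $\partial L_s$, at distance at most $\theta\operatorname{diam}L_0$ from $p$. Since $\theta$ is arbitrary, the claim follows. $\square$

## 6 Sharpness of the Bound for LP

Take $f=0$ and the $q=2n$ linear constraints $1\pm x_j\ge0$, $j=1,\dots,n$. Assumptions A1 and A2 hold, $d^*=0$ and $L^*=\{0\}$.

If $\lambda^{s-1}=\mu_{s-1}e$ for a scalar $\mu_{s-1}$, the function minimized in (5) is even and strictly convex, so $x^s=0$. By induction,

$$\lambda^s=\mu_se,\qquad\mu_s=\mu_{s-1}\psi'(k_s\mu_{s-1}),\qquad\Delta_s=q\mu_s.$$

For the truncated MBF transformation, $1/\mu_s=1/\mu_{s-1}+k_s$. Hence

$$\frac1{\Delta_N}=\frac1{\Delta_0}+\frac{\sigma_N-k_0}{q}$$

for every sequence of parameters. Since $K=1$, this is (10) with equality and with $4$ replaced by $1$.

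For any $\psi\in\Psi$ and constant $k_s=k$, the numbers $\mu_s$ decrease to $0$ and $1/\mu_s-1/\mu_{s-1}\to k|\psi''(0)|$. Therefore $\sigma_N\Delta_N\to q/|\psi''(0)|$. So the order $q/\sigma_N$ cannot be improved for any transformation in $\Psi$.

## 7 Concluding Remarks

Like (1), Theorem 2 counts exact minimizations (5). It says nothing about their cost.

The threshold $\bar k$ depends on the problem through $\delta$, which comes from a compactness argument. Its only role is to ensure $\Delta_0\le\delta$. For a smaller $k_0$, the same proof applies from any index $s$ with $\Delta_s\le\delta$. Because of this dependence, and because Lemma 3 uses the coordinates of the orthant, the absence of a logarithm in (10) does not conflict with the tightness result of [10] for general logarithmic barriers.
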